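# Measurements versus Rounds in Sparse Recovery with Block Diagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block diagonal matrices model compressive sensing systems in which each of $J$ sensors sees only its own part of a signal. Such systems are not universal: in some bases, recovering an $S$-sparse signal takes on the order of $SJ$ measurements. We determine how much of this cost remains when the measurements are taken in $r$ rounds, with each round's block diagonal matrix chosen from the earlier outcomes. For every fixed $r\ge2$, the cost in the worst real orthobasis is
$$S+J+\left(S^{2r-2}J^2\right)^{1/(2r-1)}$$
up to polylogarithmic factors. Recovery here means a randomized $\ell_2/\ell_2$ guarantee for each fixed signal, and the lower bound assumes a block length that is at least quasi-polynomial. Two rounds thus cost about $S+J+(SJ)^{2/3}$. When $J\le\sqrt S$, they match dense matrices up to logarithms in every orthobasis, with an efficient decoder. For larger $J$ our decoder uses exhaustive search.

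**Index Terms**—Compressive Sensing, Block Diagonal Matrices, Adaptivity, Restricted Isometry Property

## I. INTRODUCTION

A dense Gaussian matrix can acquire signals that are sparse in any fixed orthobasis. In a distributed system, however, a measurement can involve only the data held by one sensor. A signal $x\in\mathbb R^{\widetilde N}$, $\widetilde N=JN$, is divided into blocks $x_1,\dots,x_J\in\mathbb R^N$, and a fusion center receives
$$y=\operatorname{diag}(\Phi_1,\dots,\Phi_J)\,x. \tag{1}$$

Yap, Eftekhari, Wakin and Rozell [1] proved the Restricted Isometry Property (RIP) for such matrices with Gaussian blocks. Their measurement count depends on the sparsity basis. Up to logarithms, it ranges from $S$ for the Fourier basis to $SJ$ for the canonical basis. They closed by asking about the effect of giving the blocks different numbers of rows.

In the canonical basis, no allocation fixed in advance avoids the cost $SJ$, since any block might hold the whole signal. To do better, the system must learn where measurements are needed. This calls for feedback, and each exchange with the sensors takes time. How many measurements are needed when only a few exchanges are allowed?

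In this paper we answer that question for every fixed number of rounds, up to logarithms, in the worst case over bases with sufficiently long blocks. For $J=S$, one, two, three and four rounds cost
$$S^2,\qquad S^{4/3},\qquad S^{6/5},\qquad S^{8/7}.$$
There is also a threshold at $J=\sqrt S$. Below it, two rounds remove the dependence on the basis. For $J=S^a$ with $1/2<a\le1$, every fixed number of rounds leaves a polynomial penalty. The lower bounds apply to arbitrary blocks and arbitrary decoders.

## II. BACKGROUND AND RELATED WORK

### A. Recovery in Rounds

Throughout, $J\ge2$, $1\le S\le\widetilde N$, and $U\in\mathbb R^{\widetilde N\times\widetilde N}$ is a known orthogonal matrix with row blocks $U_1,\dots,U_J$. Unmarked norms are Euclidean, and $\sigma_S(\alpha)$ is the $\ell_2$ distance from $\alpha$ to the $S$-sparse vectors.

**Definition II.1.** An *$r$-round scheme* observes $x$ through $r$ matrices of the form (1). Each matrix is a Borel function of a random seed and the earlier observations. Its blocks may have any heights, including zero. The scheme has *budget* $\widetilde M$ if it never uses more than $\widetilde M$ rows in total. It is *$C_0$-accurate* for $(U,S)$ if, for every $x$, its output satisfies
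$$\|\hat x-x\|\le C_0\,\sigma_S(U^Tx) \tag{2}$$
with probability at least $3/4$.

Both randomness and feedback are needed to improve on $SJ$. Take $U=I$ and $N\ge S$. A deterministic scheme run on $x=0$ must give every block $S$ rows, or it will confuse $0$ with a sparse signal. A one-round scheme recovers a Gaussian vector on $S$ coordinates of a random block only if that block has $S$ rows, so its budget is at least $\frac34SJ$.

### B. Coherence and Load

The bound in [1] uses $\tilde\mu_U^2=\min\{J,\widetilde N\max_{p,k}U_{pk}^2\}$. We need a finer quantity. Put
$$\mu_{jk}=\|U_je_k\|^2,\qquad\text{so that}\qquad\sum_j\mu_{jk}=1 .$$
The *load* of a support $T$ on block $j$ is $\sum_{k\in T}\mu_{jk}$. Coherence bounds each load by $\tilde\mu_U^2|T|/J$. In every basis, however, the loads sum to $|T|$.

### C. Related Work

The journal version [2] of [1] obtains the RIP from $O(\tilde\mu_U^2S\log^2S\log^2\widetilde N)$ rows. Its extensions [3], [4] are also nonadaptive and depend on coherence. Unequal heights are known to help when the block energies [5] or the signal subspace [6] are given. Measurement regions for particular joint sparsity models appear in [7]. Cross validation [8] and sequential stopping [9] adapt the number of dense measurements. Adaptive dense sensing is studied in [10], [11], where the gain is at most logarithmic. We know of no published tradeoff between rounds and local measurements for general bases.

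Our upper bound uses CountSketch [12] together with the subsampling idea of $\ell_0$ samplers [13]. Its thinning step resembles Clarkson's sampling method [14], and relies on cross validation [8] and a small-ball argument as in [15]. Its last step is a variant of model-based hard thresholding [16], [17]. The lower bound is in the spirit of round elimination [18] and borrows bit-fixing paths from hypercube routing [19].

## III. THE TRADEOFF FOR BLOCK DIAGONAL MATRICES

For $r\ge2$, define
$$F_r(S,J)=S+J+\left(S^{2r-2}J^2\right)^{1/(2r-1)} .$$
Positive constants $C,c$ depend only on $r$ and may change from line to line.

**Theorem III.1.** *Let $r\ge2$. For every orthogonal $U$ there is an $r$-round scheme with budget*
$$\widetilde M\le C\,F_r(S,J)\log^3\widetilde N$$
*that, for each $x$, satisfies (2) with $C_0=C$ and with probability at least $1-\widetilde N^{-2}$.*

*If $J\le\sqrt S$, decoding needs only CountSketch and an iteration that solves one linear program per step. Stopping after $i$ steps adds at most $2^{-i}\|x\|$ to the error bound.*

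**Theorem III.2.** *Let $r\ge2$, $C_0\ge1$ and $N\ge S(2J+1)^{(r-1)\log_2J}$. There is an orthogonal $U$ such that every $r$-round scheme that is $C_0$-accurate for $(U,S)$ has budget*
$$\widetilde M\ge c\,F_r(S,J)\big/(\log_2J)^{2r+1}.$$

At the smallest block length allowed by Theorem III.2, $\log\widetilde N=O(\log S+r\log^2J)$. The two bounds then agree up to a power of $\log(SJ)$.

An informal count explains the two-round exponent. Give each sensor about $q$ rows in the first round. Gaussian rows determine all but about $S/q$ blocks. Separately, a dense measurement can be simulated with one row per sensor, so the center can also sample about $q$ elements of the support. This estimates every load up to a constant factor and an additive error of about $S/q$. The second round then costs about $S+(S/q)^2$. Balancing this against $Jq$ gives $(SJ)^{2/3}$.

In the scheme of Theorem III.1, sensor $j$ needs only $U_j$ and the seed. The feedback consists of block heights.

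## IV. PROOF OF THEOREM III.1

Write $\ell=\log\widetilde N$. "With high probability" (w.h.p.) means with failure probability at most $\widetilde N^{-2}/(10r)$. Fewer than $10r$ such events are used. Each step uses fresh randomness and is analyzed conditionally on the earlier steps.

### A. Important Lemmas

Besides standard symmetrization and concentration inequalities, we use the following results.

* **(F1)** [19] A family of $R\ge k$ quadratic polynomials on $\mathbb R^k$ has at most $(CR/k)^k$ sign patterns.
* **(F2)** [20, Sec. 11.1] For a standard Gaussian matrix $G$, the process $Z(u)=\|Gu\|-\mathbb E\|Gu\|$ satisfies $\|Z(u)-Z(u')\|_{\psi_2}\le C\|u-u'\|$.
* **(F3)** [20, Secs. 8.5–8.6] Let $X$ be indexed by a subset of the unit ball containing $0$, with $X_0=0$ and $\|X_u-X_{u'}\|_{\psi_2}\le C\|u-u'\|$. With probability at least $1-2e^{-s^2}$, we have $\sup_uX_u\le C(\mathbb E\sup_u\langle g,u\rangle+s)$, where $g$ is standard Gaussian.
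* **(F4)** [12] From $O(k\ell)$ nonadaptive random linear measurements of a fixed $\beta\in\mathbb R^{\widetilde N}$, CountSketch returns $\tilde\beta$ with $\|\tilde\beta-\beta\|_\infty\le\sigma_k(\beta)/\sqrt k$ w.h.p.

The first lemma shows that, in any basis, Gaussian blocks can shrink only a few blocks of a sparse signal.

**Lemma IV.1.** *Let $b$ be a positive integer, and let $G_1,\dots,G_J$ be independent standard Gaussian $M\times N$ matrices with $M\ge C(1+S/b)\ell$. W.h.p., for every $2S$-sparse $\beta$, fewer than $b$ indices $j$ satisfy*
$$\|G_jU_j\beta\|<\tfrac14\sqrt M\,\|U_j\beta\|. \tag{3}$$

*Proof.* Fix $b$ blocks, which have $R=bM$ rows in all. Call a row $g$ of $G_j$ *large* for $\beta$ if $\langle g,U_j\beta\rangle^2\ge\frac14\|U_j\beta\|^2$. Each row is large with probability at least $0.6$. If all $b$ blocks satisfy (3), fewer than $R/4$ rows are large, so the count is at least $0.35R$ below its mean.

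Apply (F1) on each support. Since $R\ge CS\ell$, at most $e^{R/1000}$ sets of large rows occur as $\beta$ varies. By symmetrization, the expected maximal shortfall is at most $2\sqrt{2R\cdot R/1000}<0.1R$. By the bounded differences inequality, it reaches $0.35R$ with probability at most $e^{-R/8}$. A union bound over at most $J^b$ sets of blocks finishes the proof. ∎

The second lemma is an RIP in which load replaces coherence. For integers $1\le L_j\le\widetilde N$, let
$$\Theta=\Big\{\theta\in[0,1]^{\widetilde N}:\ \sum_k\theta_k\mu_{jk}\le L_j\ \text{ for all }j\Big\},$$
$$\mathcal K=\operatorname{conv}\big\{(\sqrt{\theta_k}\,w_k)_k:\ \theta\in\Theta,\ \|w\|\le1\big\}.$$

**Lemma IV.2.** *Let $\Phi$ be block diagonal, where $\Phi_j$ has $ML_j$ rows of independent $\mathcal N(0,1/(ML_j))$ entries and $M\ge C\ell^2$. W.h.p.,*
$$\big|\,\|\Phi U\beta\|-\|\beta\|\,\big|\le0.01\qquad\text{for all }\beta\in\mathcal K. \tag{4}$$

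*Proof.* Split the rows of $\Phi_j$ into $L_j$ groups of size $M$. For a group $i$ from block $j(i)$, put $u_i=U_{j(i)}\beta/\sqrt{L_{j(i)}}$. Then
$$\sum_i\|u_i\|^2=\|\beta\|^2,\qquad\|\Phi U\beta\|^2=\frac1M\sum_i\|G_iu_i\|^2,$$
with independent standard Gaussian $G_i$. Let $Z_i=\|G_iu_i\|-\mathbb E\|G_iu_i\|$.

Fix a set $\Gamma$ of groups and a choice of signs. By (F2) and independence, (F3) applies to $\sum_{i\in\Gamma}\pm Z_i$, indexed by $(u_i)_{i\in\Gamma}$. The comparison process is $\langle\gamma,\beta\rangle$, where $\gamma_k$ is Gaussian with variance $s_k^2=\sum_{i\in\Gamma}\mu_{j(i)k}/L_{j(i)}$. On $\Theta$ we have $\sum_k\theta_ks_k^2\le|\Gamma|$, so
$$\mathbb E\sup_{\beta\in\mathcal K}\langle\gamma,\beta\rangle\le\sqrt{|\Gamma|}\ \mathbb E\max_{k:s_k>0}|\gamma_k|/s_k\le C\sqrt{|\Gamma|\ell}.$$
There are at most $\widetilde N^2$ groups. A union bound over sets and signs therefore gives, w.h.p., $\sum_{i\in\Gamma}|Z_i|\le C\sqrt{|\Gamma|\ell}$ for all $\Gamma$ and all $\beta\in\mathcal K$.

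The $k$th largest $|Z_i|$ is then at most $C\sqrt{\ell/k}$, whence $\sum_iZ_i^2\le C\ell^2$. Also $\big|\mathbb E\|G_iu_i\|-\sqrt M\|u_i\|\big|\le\|u_i\|$. The left side of (4) is thus at most $(C\ell+1)/\sqrt M$. ∎

**Lemma IV.3.** *Suppose $\Psi=\Phi U$ satisfies (4), $\beta^*$ is supported on a set $T$ with $\mathbf 1_T\in\Theta$, and $y=\Psi\beta^*+\nu$. Starting from $\beta=0$, repeat the following step:*

* *Form $b=\beta+\Psi^T(y-\Psi\beta)$.*
* *Find $\theta\in\Theta$ maximizing $\sum_k\theta_kb_k^2$.*
* *Replace $\beta$ by $b_{T'}$, where $T'=\{k:\theta_k\ge1/2\}$.*

*After $i$ steps, $\|\beta-\beta^*\|\le2^{-i}\|\beta^*\|+16\|\nu\|$.*

*Proof.* Let $\|v\|_*=\max_{w\in\mathcal K}\langle v,w\rangle=\max_{\theta\in\Theta}(\sum_k\theta_kv_k^2)^{1/2}$. The point $(\mathbf 1_T+\theta)/2\in\Theta$ is at least $1/4$ on $T\cup T'$. Hence every $e$ supported there lies in $2\|e\|\mathcal K$. This applies to the error of each iterate.

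By (4) and polarization, $|\langle(I-\Psi^T\Psi)w,w'\rangle|\le0.06$ for $w,w'\in\mathcal K$. So $v=b-\beta^*$ satisfies
$$\|v\|_*\le0.12\|\beta-\beta^*\|+2\|\nu\|.$$
Comparing $\theta$ with $\mathbf 1_T$ gives
$$\tfrac12\|b_{T\setminus T'}\|^2\le\sum_{k\in T}(1-\theta_k)b_k^2\le\sum_{k\notin T}\theta_kb_k^2\le\|v\|_*^2.$$
The new error is $v_{T\cup T'}-b_{T\setminus T'}$. Its norm is at most $4\|v\|_*\le\frac12\|\beta-\beta^*\|+8\|\nu\|$. ∎

### B. Thinning the Blocks

Set
$$\rho=\max\{1,(J^2/S)^{1/(2r-1)}\},\qquad A_t=\lceil J/\rho^t\rceil .$$
Then
$$A_{t-1}\le2\rho A_t,\qquad A_{r-1}^2\le4\rho S,\qquad J+\rho S\le F_r(S,J). \tag{5}$$
Write $x=U\alpha^\circ+z$, where $\alpha^\circ$ is $S$-sparse and $\|z\|=\sigma:=\sigma_S(U^Tx)$.

Initially all blocks are *active*. In round $t=1,\dots,r-1$, each active block is measured by two independent standard Gaussian matrices $G_j,G_j'$ with $M=\lceil C(1+S/A_t)\ell\rceil$ rows each. The center finds an $S$-sparse $\hat\alpha$ minimizing
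$$\sum_{j\text{ active}}\|G_j(U_j\hat\alpha-x_j)\|^2.$$
The $A_t$ blocks with the largest values of $\|G_j'(U_j\hat\alpha-x_j)\|$ stay active. The others are *retired*, with stored estimates $U_j\hat\alpha$. By (5), the round costs at most $C(J+\rho S)\ell$ rows. If $J\le\sqrt S$, no block retires and this step is omitted.

W.h.p. $\|G_jz_j\|\le2\sqrt M\|z_j\|$ for all active $j$. Minimality then gives
$$\Big(\sum_{j\text{ active}}\|G_jU_j(\hat\alpha-\alpha^\circ)\|^2\Big)^{1/2}\le4\sqrt M\sigma .$$
By Lemma IV.1, the vector of block errors $\|U_j\hat\alpha-x_j\|$ has norm at most $17\sigma$ once fewer than $A_t$ entries are removed. The $G_j'$ are independent of $\hat\alpha$, so w.h.p. they estimate every block error within a factor of two. The blocks retired in this round therefore have total error at most $68\sigma$.

Let $x^{(t)}$ equal $x$ on the blocks active after round $t$, and equal the stored estimates elsewhere. We have shown that
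$$\|x^{(t)}-x\|\le68\sqrt t\,\sigma. \tag{6}$$

### C. Estimating the Loads

This step also takes place in round $r-1$, in parallel with the last thinning step. Let $\alpha=U^Tx^{(r-2)}$. Any linear functional of $\alpha$ can be obtained from one row in each of the $A_{r-2}$ active blocks.

For the analysis, put $\zeta=\sigma_S(\alpha)/\sqrt S$ and $T=\{k:|\alpha_k|>\zeta\}$. Using (6),
$$|T|\le2S,\qquad\|\alpha_{T^c}\|^2\le2S\zeta^2\le C\sigma^2. \tag{7}$$

Let $\Omega$ contain each index independently with probability $p=1/A_{r-1}$, and let $s=\lceil C(pS+\ell)\rceil$. Chernoff bounds give, w.h.p.,
$$|T\cap\Omega|\le s,\qquad\|\alpha_{\Omega\setminus T}\|^2\le s\zeta^2,$$
$$\sum_{k\in T}\mu_{jk}\le\frac2p\Big(\sum_{k\in T\cap\Omega}\mu_{jk}+C\ell\Big)\quad\text{for all }j.$$

Apply (F4) to $\alpha_\Omega$ with $k=16s$. This costs $O(A_{r-2}s\ell)=O(\rho S\ell+J\ell^2)$ rows and estimates each coordinate within $\zeta/4$. Every index in $T\cap\Omega$ has an estimate of magnitude greater than $3\zeta/4$. Any index with such an estimate has true magnitude greater than $\zeta/2$, and there are at most $5s$ of these. So the set $Q$ of the $5s$ largest estimates contains $T\cap\Omega$.

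The center now sets
$$L_j=\min\Big\{\widetilde N,\ \Big\lceil\frac2p\Big(\sum_{k\in Q}\mu_{jk}+C\ell\Big)\Big\rceil\Big\}.$$
Then $\mathbf 1_T\in\Theta$. Since $\sum_j\mu_{jk}=1$, the sum of $L_j$ over any $A_{r-1}$ blocks is always at most
$$C(S+A_{r-1}^2\ell)\le C\rho S\ell. \tag{8}$$

### D. The Last Round

Draw $\Phi$ as in Lemma IV.2, with $M=\lceil C\ell^2\rceil$. The center obtains $y=\Phi x^{(r-1)}$ by measuring the active blocks and computing the remaining entries from its stored estimates. By (8), this costs at most $C\rho S\ell^3$ rows.

We have $y=\Phi U\alpha_T+\nu$ with $\nu=\Phi(x^{(r-1)}-U\alpha_T)$. W.h.p. $\|\nu\|\le2\|x^{(r-1)}-U\alpha_T\|$, which is at most $C\sigma$ by (6) and (7). Run Lemma IV.3 and output $U\beta$, where $\beta$ is the lexicographically least limit point of the iterates. Then $\|U\beta-x\|\le C\sigma$.

The budget follows from (5). If $J\le\sqrt S$, then $\|\alpha_T\|\le\|x\|$, and Lemma IV.3 gives the last claim of the theorem. ∎

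## V. PROOF OF THEOREM III.2

We construct a random signal with $r$ layers on nested sets of blocks. Layer $t$ is much larger in amplitude than the later layers. It conceals most of them through round $t$, so the last layer cannot be located in time to measure it.

### A. Important Lemmas

Suppose a Gaussian vector is observed through a bounded number of linear functionals, each chosen from the earlier values. By induction on the observations, its conditional law is the same as if the realized functionals had been fixed in advance. We call the list of observed values the *transcript*.

**Lemma V.1.** *Observe a standard Gaussian vector $g$ in this way, and let $\Pi$ be the orthogonal projection onto the span of the functionals used. For a fixed coordinate set $I$, put $\lambda(I)=\sum_{k\in I}\|\Pi e_k\|^2$. Setting $g_I$ to zero changes the law of the transcript by at most $3\,\mathbb E\min\{1,\lambda(I)\}$ in total variation. The expectation refers to the unmodified $g$.*

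*Proof.* Orthonormalize the functionals as they arrive, discarding dependent ones. Stop just before a functional that would raise $\lambda(I)$ above $1/2$. Let $W$ have the resulting rows $w_i$, let $\xi$ be their values, and put $X=WP_IW^T$, where $P_I$ is the coordinate projection. Then $\|X\|\le1/2$.

By the remark above, the likelihood ratio of the modified to the unmodified law of $\xi$ is
$$\det(\mathrm{Id}-X)^{-1/2}\exp\!\Big(-\tfrac12\xi^T\big[(\mathrm{Id}-X)^{-1}-\mathrm{Id}\big]\xi\Big)\ge1-\xi^TX\xi.$$
The distance between the stopped transcripts is therefore at most
$$\mathbb E\,\xi^TX\xi=\mathbb E\Big\|\sum_i\xi_iP_Iw_i\Big\|^2=\mathbb E\sum_i\|P_Iw_i\|^2\le\mathbb E\min\{1,\lambda(I)\}.$$
The middle equality holds because $\xi_i$ is standard normal given the past. Passing to the full transcripts adds at most $\mathbb P\{\lambda(I)>1/2\}\le2\,\mathbb E\min\{1,\lambda(I)\}$. ∎

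**Lemma V.2.** *Let $q\ge2$, and let $f_1,\dots,f_{2D}\in\mathbb R^D$ be unit vectors, any $D$ of which are independent. Let $F$ have $4q$ columns drawn independently and uniformly from them. There is $\Lambda<\infty$ such that, for each subspace $R$ of dimension at most $q$, the following holds with probability at least $1-1/q$:*
$$\text{for every }w\in\mathbb R^D\text{ there is }b\text{ with }\|b\|\le\Lambda\|w\|\text{ and }w-Fb\perp R. \tag{9}$$

*Proof.* A nonzero vector is orthogonal to fewer than half of the $f_i$. So each draw, with probability at least $1/2$, lowers the dimension of the part of $R$ orthogonal to all previous draws, until that part is zero. By Chebyshev's inequality for $\operatorname{Bin}(4q,1/2)$, the map $F^T|_R$ is injective with probability at least $1-1/q$.

There are finitely many possible $F$. For each, the least singular value of $F^T|_R$ is continuous in $R$. The $\lceil(1-1/q)(2D)^{4q}\rceil$th largest of these values is thus positive and continuous on each Grassmannian. By compactness it is at least some $1/\Lambda$. For the corresponding $F$, the map $P_RF$ has a right inverse on $R$ of norm at most $\Lambda$, which gives (9). ∎

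### B. Parameters

For $U=I$ we always have $\widetilde M\ge\max\{S,J/2\}$. Fewer than $S$ rows cannot determine a Gaussian vector on $S$ coordinates. A spike in a random block is mistaken for zero with probability at least $3/4-\widetilde M/J$.

Put
$$d=\log_2J,\qquad\epsilon=\tfrac1{20}(8rd)^{-(2r-1)},\qquad m=\big\lfloor c\,d^{-2r-1}(S^{2r-2}J^2)^{1/(2r-1)}\big\rfloor .$$
If $m<\max\{S,J\}$, the choice $U=I$ proves the theorem. Otherwise it suffices to construct a basis for which budget $m$ is impossible.

Let $\kappa=\epsilon S/(8rdm)\le\epsilon$ and $A_0=J$. For $1\le t\le r$, let $A_t=2^{d_t}$ be the largest power of two not exceeding $\kappa A_{t-1}$, and let $q_t=\lceil m/(\epsilon A_{t-1})\rceil$. For small enough $c$,
$$2m\le\epsilon^2J^2(\kappa/2)^{2r-2}\le\epsilon^2A_{r-2}A_r.$$
Since $q_t\le2m/(\epsilon A_{t-1})$, we obtain
$$q_t\ge1/\epsilon,\qquad\sum_{t=1}^r4dq_tA_t\le S,\qquad q_t\le\epsilon A_r\ \text{ for }t<r. \tag{10}$$
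In particular, $1\le d_t\le d$.

### C. The Basis and the Signal

*Types.* Type $0$ belongs to level $r$. For $1\le t<r$, level $t$ has the types
$$\tau(t,i)=d_{t+1}+\dots+d_{r-1}+i,\qquad1\le i\le d_t.$$
Later levels thus have smaller types.

In $\mathbb R^N$ choose disjoint coordinate subspaces $E_\tau$ as follows. Let $\dim E_0=4q_r$. Writing $E_{<\tau}=E_0\oplus\dots\oplus E_{\tau-1}$ and $D_\tau=\dim E_{<\tau}$, index the coordinates of $E_\tau$ by $[J]\times[2D_\tau]$. The assumption on $N$ provides enough room.

For each type $\tau\ge1$, of level $t$, fix vectors $f_1,\dots,f_{2D_\tau}\in E_{<\tau}$ as in Lemma V.2 with $q=q_t$. Let $\Lambda\ge1$ be valid for all types.

*Atoms.* The atoms of type $0$ are the coordinate vectors of the copies of $E_0$ in the $J$ blocks. For $\tau\ge1$, let $e$ be coordinate $(j,k)$ of $E_\tau$ in block $h$. Let $H_\tau e$ be the vector $f_k$ placed in block $j$, and let $H_\tau$ vanish on coordinates of other types. We call
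$$e+\eta_\tau H_\tau e$$
the atom of type $\tau$ with *home* $h$, *target* $j$ and *label* $k$. Atoms are given the amplitudes
$$a_0=100C_0\sqrt{\widetilde N},\qquad a_\tau=2d\sqrt S\,\Lambda\,a_{\tau-1}/\eta_\tau. \tag{11}$$

We claim that there are $\eta_\tau\in(0,1]$ and an orthogonal $U$ such that each atom $v$, of any type $\tau$, has its own column $u$ of $U$ with
$$a_\tau\|u-v\|<0.02/\sqrt S. \tag{12}$$
Start with $U=I$ and treat $\tau=1,2,\dots$ in order. At step $\tau$, multiply $U$ on the left by the orthogonal matrix $\exp(\eta_\tau(H_\tau-H_\tau^T))$. Columns of smaller type, whose amplitudes are already fixed, move by $O(\eta_\tau)$. Columns of type $\tau$ come within $O(\eta_\tau^2)$ of their atoms, while $a_\tau=O(1/\eta_\tau)$. Other columns do not move. Taking $\eta_\tau$ small enough at each step proves (12).

*Vertices and pieces.* Let $V_0=[J]$, and let $V_t=\{0,1\}^{d_t}$ for $1\le t\le r$. Each vertex of $V_t$ independently picks a uniform parent in $V_{t-1}$. Its *location* is its ancestor in $[J]$.

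* For $v\in V_t$ with $1\le t<r$ and $i\le d_t$, let $v'$ be $v$ with bit $i$ flipped. The *piece* $P(v,i)$ is a list of $4q_t$ atoms of type $\tau(t,i)$ with independent uniform labels. Their target is the location of $v$, and their home is the location of $v'$. The *ends* of the piece are $v$ and $v'$.
* For $v\in V_r$, there is one piece, with the single end $v$. It consists of the $4q_r$ atoms of type $0$ at the location of $v$.

The *choices* $\chi_v$ of a vertex are its parent and the labels in its pieces $P(v,i)$.

Let the columns of $B$ be all atoms in all pieces, with repetitions, multiplied by their amplitudes. By (10) there are at most $S$ columns. Define $B'$ in the same way from the corresponding columns of $U$. Let $g$ and $\xi\in\mathbb R^{\widetilde N}$ be independent standard Gaussian vectors.

Suppose a $C_0$-accurate scheme has budget $m$. The input $B'g+\xi$ is within $\|\xi\|$ of an $S$-sparse signal. So the scheme's error is at most $10C_0\sqrt{\widetilde N}$ with probability at least $0.74$. By (12), the laws of $B'g+\xi$ and $Bg+\xi$ differ by at most $\frac12\mathbb E\|(B-B')g\|\le0.01$ in total variation. Hence, on the input $x=Bg+\xi$,
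$$\mathbb P\{\|\hat x-x\|\le a_0/10\}\ge0.73. \tag{13}$$

We will contradict (13). From now on, regard $\xi$ as part of the seed. Given the seed and all choices, the scheme observes $g$ through adaptive linear functionals.

### D. Induction on the Rounds

Let $\Phi^{\le t}$ collect the rows used in rounds $1,\dots,t$. It is determined by the seed and the transcript through round $t-1$. Let $\Pi_t$ project onto the row space of $\Phi^{\le t}B$. For a piece $P$, viewed as a set of columns of $B$, put
$$\lambda_t(P)=\sum_{k\in P}\|\Pi_te_k\|^2.$$
For $t<r$, average $\mathbb E\min\{1,\lambda_t(P)\}$ over the pieces of one type, and let $\delta_t$ be the largest such average among types of level greater than $t$. Thus $\delta_0=0$. Put $\Delta_t=12rd\,\delta_{t-1}$.

**Step 1: Concealed choices are nearly independent of the measurements.** Fix $s\ge t$. Let $\mathcal F$ consist of the seed, the choices at levels below $s$, and the transcript through round $t-1$. We claim:

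> On average over $v\in V_s$, the law of $(\chi_v,\mathcal F)$ is within $\Delta_t$ of the product of its marginals in total variation.

Set to zero the coefficients of every piece with an end at $v$ or at a descendant of $v$. The resulting signal does not depend on $\chi_v$, so $\chi_v$ and $\mathcal F$ become independent. Apply Lemma V.1 conditionally on the seed and all choices. The joint law changes by at most $3\,\mathbb E\sum_P\min\{1,\lambda_{t-1}(P)\}$, where the sum is over the deleted pieces.

Each piece is deleted for at most two vertices $v$. The deleted pieces have level at least $s$. There are at most $rd$ such types, each with at most $A_s$ pieces. The average change is therefore at most $6rd\,\delta_{t-1}$. Restoring the marginal of $\mathcal F$ costs at most the same amount, which proves the claim.

**Step 2: Most vertices of level $t$ are good.** Call $v\in V_t$ *good* if both of the following hold.

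1. Its location has at most $q_t$ rows in $\Phi^{\le t}$.
2. If $t<r$, the labels of each $P(v,i)$ satisfy (9), where $R$ is the projection of the span of those rows onto $E_{<\tau(t,i)}$.

At most $m/q_t\le\epsilon A_{t-1}$ blocks have more than $q_t$ rows. For $t\ge2$, two vertices of $V_{t-1}$ share a location with probability at most $\sum_{i\le t-2}1/A_i\le2/A_{t-2}$. The expected number of such pairs is at most $\epsilon A_{t-1}$, and for $t=1$ there are none. A block holding $k$ vertices has $k\le1+\binom k2$. So, in expectation, at most a fraction $2\epsilon$ of $V_{t-1}$ is located in blocks with more than $q_t$ rows.

If $\chi_v$ were independent of $\mathcal F$, condition 1 would therefore fail with probability at most $2\epsilon$. By Lemma V.2 and (10), condition 2 would add at most $d\epsilon$. By Step 1, the expected fraction $p_t$ of vertices of $V_t$ that are not good satisfies
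$$p_t\le(d+2)\epsilon+\Delta_t. \tag{14}$$

**Step 3: Most later pieces are connected to one root.** Let $t<r$, and choose an independent uniform root $z\in V_t$. For $u\in V_t$, let $u^i$ agree with $z$ in the first $i$ bits and with $u$ in the others. Call $u$ *connected* if $u^0=u,u^1,\dots,u^{d_t}=z$ are all good. For uniform $u$, each $u^i$ is uniform. The expected fraction of unconnected vertices in $V_t$ is thus at most $(d+1)p_t$.

Call a vertex of a later level connected if its parent is. By Step 1, the expected unconnected fraction grows by at most $\Delta_t$ per level. Call a piece of level greater than $t$ connected if its ends are. Within one type, each end ranges once over the vertices of that level. So the expected fraction of unconnected pieces of each type is at most
$$2\big[(d+1)p_t+r\Delta_t\big]. \tag{15}$$

**Step 4: Connected pieces are seen only through the root.** We show that
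$$\sum_{P\text{ connected}}\lambda_t(P)\le q_t+1. \tag{16}$$

Let $k$ be a column in a connected piece. Then $Be_k$ is a sum of at most two parts, one at its home and one at its target. Each part $w$ lies at the location of a connected $u\in V_t$, belongs to $E_{<\tau(t,1)}$, and has norm at most $a_{\tau(t,1)-1}$. We move $w$ along the path from $u$ to $z$.

Before move $i$, with $\tau=\tau(t,i)$, the vector $w$ lies in $E_{<\tau}$ at the location of $u^{i-1}$, and $\|w\|\le a_{\tau-1}$. If $u^i=u^{i-1}$, do nothing. Otherwise, take $b$ from (9) for the piece $P(u^{i-1},i)$, and put the coefficients $\beta=b/(a_\tau\eta_\tau)$ on that piece. By (11),
$$\|\beta\|\le\frac1{2d\sqrt S},\qquad w-B\beta=(w-Fb)+w'.$$
The term $w-Fb$ is annihilated by $\Phi^{\le t}$. The term $w'$ lies in $E_\tau$ at the location of $u^i$, and $\|w'\|\le a_\tau\sqrt S\|\beta\|\le a_\tau$. We continue with $w'$ in place of $w$.

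Adding the coefficients from the at most $2d$ moves gives a vector $\beta_k$ with $\|\beta_k\|\le1/\sqrt S$. By construction, $\Phi^{\le t}B(e_k-\beta_k)$ vanishes outside the rows at the location of $z$. Since $z$ is good, there are at most $q_t$ such rows.

The map $\Phi^{\le t}B$ is injective on the range of $\Pi_t$. Hence all the vectors $\Pi_t(e_k-\beta_k)$ lie in one subspace $Z$ of that range, with $\dim Z\le q_t$. Therefore
$$\|\Pi_te_k\|^2=\|P_Ze_k\|^2+\|(\Pi_t-P_Z)\beta_k\|^2\le\|P_Ze_k\|^2+1/S.$$
Summing over at most $S$ columns proves (16).

### E. Conclusion of the Proof

Every type has at least $A_r$ pieces. Combining (10) and (14)–(16), we obtain for $t<r$
$$\delta_t\le2\big[(d+1)p_t+r\Delta_t\big]+2\epsilon\le14d^2\epsilon+48r^2d^2\delta_{t-1}.$$
Thus $\delta_t\le(8rd)^{2t}\epsilon$, and (14) gives
$$p_r\le2(8rd)^{2r-1}\epsilon=0.1.$$

Fix a vertex $v\in V_r$ that is good with probability at least $0.9$. When it is good, its location has at most $q_r$ rows, while its piece has $4q_r$ orthonormal atoms. So there is a unit coefficient vector $h$ on that piece with $\Phi^{\le r}Bh=0$ and $\|Bh\|=a_0$.

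Condition on the seed, the choices, the full transcript, and the component of $g$ orthogonal to $h$. Then $\hat x$ is fixed and $\langle h,g\rangle$ is standard normal. The event $\|\hat x-x\|\le a_0/10$ confines $\langle h,g\rangle$ to an interval of length at most $1/5$, which has probability less than $0.1$. The probability in (13) is therefore at most $0.2$, a contradiction. ∎

## VI. SUMMARY AND FUTURE WORK

For each fixed $r\ge2$ and sufficiently long blocks, randomized $\ell_2/\ell_2$ recovery from $r$ rounds of block diagonal measurements costs $F_r(S,J)$ in the worst orthobasis, up to polylogarithmic factors. With at most $\sqrt S$ sensors, a single exchange of feedback removes the coherence penalty.

Several questions remain. The hard signals in Section V have a very large dynamic range, and the tradeoff may be milder at bounded signal-to-noise ratio. We do not know whether the lower bound holds at polynomial block length, or what the exact logarithmic factors are. Finally, for $J>\sqrt S$ the thinning step searches over supports, and it is open whether an efficient decoder can attain the same exponents.
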